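# Optimal error estimates of physics-informed neural networks for two-phase flow problems with prescribed and solution-driven interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the physics-informed neural networks (PINNs) method of Zhai, Sun, Xie, Zhu and Zhang for incompressible two-phase flow with a sharp moving interface. Their theorem bounds the squared velocity error by the square root of the loss, and it treats the computed interface as the exact one. For a smooth immersed interface in two or three dimensions, we prove that the squared error is bounded by the loss itself. The loss is not strengthened, the densities and viscosities are arbitrary, and no smallness is assumed. When the network transports the interface, the same bound holds for the mean-square error of the interface markers and for the volume of the misclassified region. It also holds for the pressure in a weak norm. The constant depends on the networks only through a spatial Lipschitz bound on their velocities. Explicit examples show that the exponent is optimal and that a maximum-norm bound cannot replace the Lipschitz bound.

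## 1. Introduction

Drops and bubbles carried by a liquid are commonly modelled by two incompressible Navier–Stokes systems coupled across a moving surface. Finite element methods for such problems have to move or cut a mesh; see [13] for a recent analysis. PINNs avoid this step by attaching one network to each fluid and minimizing the mean squares of all residuals. The basic question is how small the error must be once this loss is small.

Three features make the question difficult. First, the loss measures the divergence, the velocity jump and the boundary mismatch only in $L^2$. An energy estimate pairs these residuals with pressure and stress errors that it cannot control. Second, if the interface moves with the computed velocity, the exact and computed phases differ on a thin set. The viscous stresses can differ by order one there, which in $L^2$ costs the square root of the interface error. Third, the interface is driven by the trace of the velocity, which an $L^2$ velocity estimate does not control.

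The first difficulty appears in the estimates for one fluid [6], for two fluids with a fixed interface [22], and for a heat–wave system [9]. All of them contain the square root of some loss terms. Bounds that are linear in the loss are known for linear equations on fixed domains [17, 20]. They can also be obtained by strengthening the loss, as in [2] for elliptic problems. For one fluid in two dimensions, Liu, Li and Yang [14] penalize the boundary residual in $H^1(0,T;H^{1/2})$ and the divergence in $H^1(0,T;L^2)$. Bi, Deng and Zhu [1] treat a scalar parabolic problem with a prescribed interface, using a continuous ansatz and derivatives of the boundary residual.

The closest result is due to Zhai, Sun, Xie, Zhu and Zhang [21, Theorem 4.1]. For two-phase flow with a moving interface they obtain

$$
\|V-v\|_{L^2(0,T;L^2)}^2\le C\sum_j\big(\mathcal F_j^{1/2}+C^j_{quad}M_j^{-\alpha_j/2}\big)+\text{initial terms}. \tag{1}
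$$

Here $v$ and $V$ are the exact and computed velocities, and $\mathcal F_j$ are the interior, boundary and interface losses on $M_j$ sampling points. Their proof absorbs into $C$ the maximum of $|\nabla V|$, the pressure error and the traces of the stress error. In the solution-driven case it poses the exact and computed equations on the same subdomains, so the error of the interface is not considered.

In this paper we improve (1) in four ways, for the same loss.

1. The exponents of the interior, boundary and interface losses and of their quadrature errors are doubled. The resulting exponent of the loss is optimal.
2. In the solution-driven case the computed interface differs from the exact one, and its error is bounded at the same optimal rate. Inexact tracking is allowed.
3. The pressure is estimated at that rate in a weak norm.
4. No bound is needed on the network pressure, or on the time derivative or second derivatives of the network velocity.

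We treat a $C^3$ interface immersed in the domain, as in all examples of [21], and a piecewise $C^1$ exact velocity. An interface that meets the outer wall, which the setting of [21] also allows, is not covered.

Several ingredients are borrowed. Duality with the Stokes operator is classical in numerical analysis [10], and estimates with $L^2$ boundary data were used for PINNs in [17, 20]. The Piola transform was used for moving fluid domains in [11]. Fischer and Hensel [7] measure a misclassified region by its height along normals, in a relative entropy argument that relies on surface tension. Uniqueness proofs without surface tension [4, 8] use Lagrangian coordinates and control the gradient of the velocity difference, which our loss does not control linearly. The new step here is to correct the marker error by a Stokes potential of the momentum error. This cancels the uncontrolled velocity trace. A maximal function estimate then makes the contribution of the misclassified region linear in the marker error.

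Section 2 describes the model and Section 3 the method. Section 4 contains the main theorem and its proof. Section 5 gives three examples on sharpness, and Section 6 concludes.

We write $(\cdot,\cdot)_A$ and $\|\cdot\|_A$ for the $L^2$ product and norm on a domain or surface $A$, and omit $A$ when $A=\Omega$. The norm of $H^1(\Omega)$ is $\|\cdot\|_1$. We set $Z=\{z\in H_0^1(\Omega)^d:\nabla\cdot z=0\}$, and $L^2_0(\Omega)$ denotes the functions of mean zero.

## 2. Model description

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded convex polygon or polyhedron, and let $Q=\Omega\times(0,T)$. The inner fluid occupies $\Omega_2(t)\Subset\Omega$, and the outer fluid occupies $\Omega_1(t)=\Omega\setminus\overline{\Omega_2(t)}$. Put $\Gamma(t)=\partial\Omega_2(t)$ and $\Gamma_0=\Gamma(0)$. Let $n_i$ be the outer unit normal of $\Omega_i(t)$, and let $Q_i$ be the space-time region filled by fluid $i$.

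Given constants $\rho_i,\mu_i>0$, set $Dv=\frac12(\nabla v+\nabla v^T)$ and $\sigma_i(v,p)=2\mu_iDv-pI$. The problem is

$$
\begin{aligned}
&\rho_i(\partial_tv_i+v_i\cdot\nabla v_i)-\nabla\cdot\sigma_i(v_i,p_i)=f_i,\qquad \nabla\cdot v_i=0&&\text{in }Q_i,\\
&v_1-v_2=g_1,\qquad \sigma_1(v_1,p_1)n_1+\sigma_2(v_2,p_2)n_2=g_2&&\text{on }\Gamma(t),\\
&v_1=v^b\ \text{ on }\partial\Omega,\qquad v(\cdot,0)=v^0\ \text{ in }\Omega .
\end{aligned}\tag{2}
$$

The symbols $v,p,\rho,\mu,f$ without an index denote the functions equal to $v_i,p_i,\rho_i,\mu_i,f_i$ on $\Omega_i(t)$. We consider a solution with

$$
v_i\in C^1(\overline{Q_i})^d,\qquad \nabla^2v_i,\ p_i,\ \nabla p_i\in L^2(Q_i).
$$

We suppose that $\Gamma_0$ is of class $C^3$ and that $\Omega_2(t)=X_t(\Omega_2(0))$. Here $X_t$ is the flow of a field $w\in C^3(\overline Q)^d$ that vanishes near $\partial\Omega\times[0,T]$, so $w$ is an extension of the interface velocity. As in [21], there are two cases.

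**Case 1: Prescribed interface motion.** The field $w$ is given. It need not agree with either fluid velocity on $\Gamma(t)$.

**Case 2: Solution-driven interface motion.** Here $g_1=0$ and $w=v_1=v_2$ on $\Gamma(t)$. Since the interface is unknown, the data must be defined away from it. We take $f_i\in L^\infty(Q)^d$ and $g_2=\Lambda n_1$, with a given Lipschitz matrix field $\Lambda$ on $\overline Q$. This includes $g_2=0$. It also includes manufactured solutions, for which $\Lambda=\sigma_1-\sigma_2$.

## 3. PINNs/meshfree method

### 3.1. Networks and the computed interface

Fluid $i$ is represented by a network $(V_i,P_i)\in C^2(\overline Q)^{d+1}$, for instance a tanh network. The architecture plays no further role.

In Case 1 we put $\tilde X_t=X_t$. In Case 2 the computed motion is a Lipschitz map $\tilde X:\overline{\Omega_2(0)}\times[0,T]\to\Omega$ such that each $\tilde X_t$ is one-to-one and maps $\Omega_2(0)$ onto a Lipschitz domain. We speak of *exact tracking* when $\tilde X$ is the flow of $V_2$, which is the interface motion used in [21]. The general definition leaves room for time stepping and polygonal interfaces.

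Set $\tilde\Omega_2(t)=\tilde X_t(\Omega_2(0))$, and define $\tilde\Omega_1(t)$, $\tilde\Gamma(t)$ and $\tilde n_i$ accordingly. The computed interface has velocity $\tilde w=(\partial_t\tilde X_t)\circ\tilde X_t^{-1}$. The functions $V,P,\tilde\rho,\tilde f$ equal $V_i,P_i,\rho_i,f_i$ on $\tilde\Omega_i(t)$. Finally, $\tilde g_2=g_2$ in Case 1 and $\tilde g_2=\Lambda\tilde n_1$ in Case 2.

### 3.2. The least-squares formulation

All residuals are evaluated on the computed geometry:

$$
\begin{aligned}
&R=\rho_i(\partial_tV_i+V_i\cdot\nabla V_i)-\nabla\cdot\sigma_i(V_i,P_i)-f_i,\qquad R^{div}=\nabla\cdot V_i&&\text{in }\tilde\Omega_i(t),\\
&R^v=V_1-V_2-g_1,\qquad R^\sigma=\textstyle\sum_i\sigma_i(V_i,P_i)\tilde n_i-\tilde g_2&&\text{on }\tilde\Gamma(t),\\
&R^B=V_1-v^b\ \text{ on }\partial\Omega,\qquad R^X=\partial_t\tilde X_t-V_2\circ\tilde X_t\ \text{ on }\Gamma_0 .
\end{aligned}
$$

In Case 1 we set $R^X=0$ instead. Define

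$$
r(t)^2=\|R\|^2+\|R^{div}\|^2+\|R^v\|_{\tilde\Gamma(t)}^2+\|R^\sigma\|_{\tilde\Gamma(t)}^2+\|R^B\|_{\partial\Omega}^2+\|R^X\|_{\Gamma_0}^2
$$

and

$$
\mathcal R=\int_0^Tr(t)^2\,dt+\|V(\cdot,0)-v^0\|^2+\|\tilde X_0-\mathrm{id}\|_{\Gamma_0}^2 . \tag{3}
$$

The two terms on $\Gamma_0$ vanish in Case 1 and under exact tracking. Then $\mathcal R$ is the least-squares functional of [21], up to fixed positive weights.

### 3.3. Discrete formulation

Write $\mathcal R=\sum_j\mathcal R_j$, where $j$ runs over the interior, interface, boundary, initial and tracking integrals. Let $\mathcal F_j$ be the mean of the integrand of $\mathcal R_j$ over $M_j$ sampling points. The networks are trained by minimizing $\mathcal F=\sum_j\omega_j\mathcal F_j$, with fixed weights $\omega_j>0$.

## 4. Error analysis

We use two assumptions. The first concerns the size of the networks, and the second concerns the quadrature.

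**Assumption 4.1.** There is a constant $K$ such that, for every $t$, the function $V_i(\cdot,t)$ is bounded by $K$ and $K$-Lipschitz on $\tilde\Omega_i(t)$, and the maps $\tilde X_t$ and $\tilde X_t^{-1}$ are $K$-Lipschitz.

After enlarging $K$, the condition on $\tilde X$ is automatic in Case 1. Under exact tracking it follows from the condition on $V_2$ by Grönwall's inequality. In these situations the assumption is a spatial Lipschitz bound on the velocities, as is also used in [21].

**Assumption 4.2.** For the trained networks, $\mathcal R_j\le c_0\mathcal F_j+C^j_{quad}M_j^{-\alpha_j}$ for every $j$.

This is one side of the quadrature assumption of [15, 21]. The factor $c_0$ accounts for the measures of the integration domains.

The pressure is determined only up to a function of time. We measure it by the seminorm

$$
\|\pi\|_*=\sup\Big\{\int_Q\pi\,\nabla\cdot\phi\ :\ \phi\in C_c^2(Q)^d,\ \|\phi\|_{C^2}\le1\Big\}.
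$$

Let $S(t)=\Omega_2(t)\,\triangle\,\tilde\Omega_2(t)$ be the misclassified region. The total error is defined by

$$
\mathrm{Err}^2=\|V-v\|_{Q}^2+\|P-p\|_*^2+\sup_{0\le t\le T}\Big(\|\tilde X_t-X_t\|_{\Gamma_0}^2+|S(t)|^2\Big).
$$

**Theorem 4.1.** *Let Assumption 4.1 hold. Then, in both Case 1 and Case 2,*

$$
\mathrm{Err}^2\le C\,\mathcal R,\qquad \sup_{0\le t\le T}d_H\big(\tilde\Gamma(t),\Gamma(t)\big)\le C\,\mathcal R^{1/(d+1)}, \tag{4}
$$

*where $d_H$ is the Hausdorff distance. If Assumption 4.2 also holds, then*

$$
\mathrm{Err}^2\le C\sum_j\big(c_0\mathcal F_j+C^j_{quad}M_j^{-\alpha_j}\big). \tag{5}
$$

*The constant $C$ depends only on $K,T,\Omega,\Gamma_0,w,\rho_i,\mu_i$ and $\|v_i\|_{C^1(\overline{Q_i})}$, and in Case 2 also on $\|f_i\|_{L^\infty}$ and $\|\Lambda\|_{W^{1,\infty}}$.*

The proof rests on three lemmas. Below, $C$ and $c$ are positive constants with the dependence just stated, and we often omit the argument $t$.

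### 4.1. The stationary interface problem

Fix $\delta>0$ so that, uniformly in $t$, the normal coordinates $x+sn_2(x)$, $x\in\Gamma$, $|s|<2\delta$, parametrize a tube compactly contained in $\Omega$. For a function $u$ on $\Omega$ put

$$
u^*(x)=\operatorname*{ess\,sup}_{|s|<\delta}|u(x+sn_2(x))|,\qquad x\in\Gamma .
$$

If $u$ is piecewise $H^1$, then $u^*$ dominates both traces of $u$ on $\Gamma$. The one-dimensional Sobolev inequality gives

$$
\|u^*\|_\Gamma\le C\sum_i\|u\|_{H^1(\Omega_i)} . \tag{6}
$$

**Lemma 4.1.** *Let $h\in L^2(\Omega)^d$ and $\psi\in H^{1/2}(\Gamma)^d$. Let $(z,q)\in Z\times L_0^2(\Omega)$ be such that $\tau=2\mu Dz-qI$ satisfies*

$$
(\tau,\nabla\phi)=(h,\phi)+(\psi,\phi)_\Gamma\qquad\forall\phi\in H_0^1(\Omega)^d. \tag{7}
$$

*Then $\tau_i=\tau|_{\Omega_i}$ belongs to $H^1(\Omega_i)$, and $u=|z|+|\nabla z|+|q|$ satisfies*

$$
\|u\|+\|u\|_{\partial\Omega}+\|u^*\|_\Gamma\le C\big(\|h\|+\|\psi\|_\Gamma\big). \tag{8}
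$$

The point of (8) is that only the $L^2$ norm of $\psi$ appears.

*Proof.* Korn's inequality and the inf-sup condition give

$$
\|z\|_1+\|q\|\le C\big(\|h\|+\|\psi\|_{H^{-1/2}(\Gamma)}\big). \tag{9}
$$

On a convex polygon or polyhedron, the solution of the Stokes problem with constant viscosity and zero boundary values is bounded in $H^2\times H^1$ by the $L^2$ norm of the force [5, 12]. Apply this to $(z,q/\mu)$ times a cut-off that vanishes near $\Gamma$, after removing the compactly supported divergence with Bogovskiĭ's operator. It follows that the right side of (9) bounds $(z,q)$ in $H^2\times H^1$ on $\{\operatorname{dist}(\cdot,\Gamma)>\delta/2\}$. This controls the first two terms of (8).

We next recall the piecewise estimate

$$
\sum_i\big(\|z\|_{H^2(\Omega_i)}+\|q\|_{H^1(\Omega_i)}\big)\le C\big(\|h\|+\|\psi\|_{H^{1/2}(\Gamma)}\big). \tag{10}
$$

It is classical (cf. [19]), and difference quotients show that the constant is uniform in $t$. Indeed, let $\Psi_s$ be the flow of a field in $C_c^2(\Omega)^d$ tangent to $\Gamma$. Then $\mu\circ\Psi_s=\mu$, and

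$$
\|\phi\circ\Psi_{-s}-\phi\|+\|\phi\circ\Psi_{-s}-\phi\|_{H^{-1/2}(\Gamma)}\le C|s|\,\|\phi\|_1 .
$$

By a change of variables, $(z,q)\circ\Psi_s-(z,q)$ solves the Stokes problem with viscosity $\mu$, with a force in $H^{-1}$ and a divergence in $L^2$ bounded by $C|s|$ times the right side of (10). So the tangential derivatives of $(z,q)$ in the tube are bounded in $H^1\times L^2$. Incompressibility then bounds the normal component of $\partial_n^2z$. The normal component of $-\mu_i\Delta z+\nabla q=h$ bounds $\partial_nq$, and its tangential components bound the rest of $\partial_n^2z$. This proves (10).

If $\psi=0$, then (8) follows from (6) and (10). By linearity it remains to treat $h=0$. The map $\psi\mapsto\tau_in_i$ is bounded on $H^{1/2}(\Gamma)$ by (10). It is bounded on $H^{-1/2}(\Gamma)$ by (9), since $\nabla\cdot\tau_i=0$. By interpolation it is bounded on $L^2(\Gamma)$. Hence

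$$
\varphi=\mu_1^{-1}\tau_1n_1+\mu_2^{-1}\tau_2n_2\qquad\text{satisfies}\qquad\|\varphi\|_\Gamma\le C\|\psi\|_\Gamma .
$$

Integrating $\tau/\mu$ by parts in each phase gives $-\Delta z+\nabla(q/\mu)=\varphi\,\delta_\Gamma$ in $\Omega$, where $\delta_\Gamma$ is surface measure.

Let $(z^s,q^s)$ be the Stokes single layer potential with density $\varphi$. Its norm in $H^1(\Omega)\times L^2(\Omega)$ is at most $C\|\varphi\|_\Gamma$. We use the following consequence of the Coifman–McIntosh–Meyer theorem [3]; see [16, Chapter 4]. On the boundary of a bounded Lipschitz domain, the nontangential maximal functions of $\nabla z^s$ and $q^s$, from either side, have $L^2$ norm at most $C\|\varphi\|_{L^2}$, where $C$ depends on the Lipschitz character. Normal segments are nontangential, so

$$
\|(\nabla z^s)^*\|_\Gamma+\|(q^s)^*\|_\Gamma\le C\|\psi\|_\Gamma .
$$

The difference $(z-z^s,\,q/\mu-q^s)$ solves the homogeneous Stokes system in $\Omega$. By interior estimates, its $C^1\times C^0$ norm on $\{\operatorname{dist}(\cdot,\Gamma)\le\delta\}$ is at most $C\|\psi\|_\Gamma$. Finally, $z^*$ is bounded by (6) and (9). ∎

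### 4.2. The misclassified region

Let $e=V-v$. At each time, extend $V_i$ from $\tilde\Omega_i$ to a $K$-Lipschitz function $\bar V_i$ on $\overline\Omega$, using Kirszbraun's theorem. Define the error on the *exact* phases by

$$
\bar e=\bar e_i=\bar V_i-v_i\quad\text{on }\Omega_i .
$$

On $\Gamma_0$ define

$$
\xi(t)=\int_0^t(V_2-v_2)(X_s,s)\,ds\quad\text{in Case 1},\qquad \xi(t)=\tilde X_t-X_t\quad\text{in Case 2}.
$$

In both cases $\xi$ is Lipschitz on $\Gamma_0\times[0,T]$. In Case 1 it is only an auxiliary quantity.

**Lemma 4.2.** *For every $t$ and every $u\in L^2(\Omega)$,*

$$
\int_S|u|\le C\|\xi\|_{\Gamma_0}\big(\|u\|+\|u^*\|_\Gamma\big). \tag{11}
$$

*For almost every $t$,*

$$
\|\bar e_1-\bar e_2\|_\Gamma+\|\partial_t\xi-\bar e_2\circ X_t\|_{\Gamma_0}+\|\bar e-e\|\le C\big(r+\|\xi\|_{\Gamma_0}\big). \tag{12}
$$

*In Case 2 we also have $\|\xi\|_{L^\infty(\Gamma_0)}^{d+1}\le C\|\xi\|_{\Gamma_0}^2$.*

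*Proof.* In Case 1 we have $S=\emptyset$, $\bar e=e$, $\bar e_1-\bar e_2=R^v$ and $\partial_t\xi=\bar e_2\circ X_t$, so the claims hold. Consider Case 2.

The function $\xi(t)$ is $L$-Lipschitz with $1\le L\le C$. If $|\xi(a)|=\ell>0$, then

$$
|\xi|\ge\ell/2\quad\text{on }\Gamma_0\cap B\big(a,\ell/(2L)\big),\quad\text{a set of measure at least }c\,\ell^{d-1}. \tag{13}
$$

This proves the last assertion.

Put $W=\bar V_1-\bar V_2$. It is $2K$-Lipschitz, it equals $R^v$ on $\tilde\Gamma$, and it equals $\bar e_1-\bar e_2$ on $\Gamma$. On $\Gamma_0$ we have

$$
|W\circ X_t|\le|R^v\circ\tilde X_t|+2K|\xi|,\qquad \partial_t\xi-\bar e_2\circ X_t=R^X+\bar V_2\circ\tilde X_t-\bar V_2\circ X_t .
$$

These bound the first two terms of (12). The third term equals $\|W\|_S$.

We claim that each $x\in S$ lies on a segment $[X_t(a),\tilde X_t(a)]$ with $a\in\Gamma_0$. Otherwise the linear homotopy between $X_t$ and $\tilde X_t$ avoids $x$ on $\Gamma_0$, so the two maps of $\Omega_2(0)$ have the same Brouwer degree at $x$. A continuous injection has degree $\pm1$ on its image and $0$ off the closure of its image. Thus $x$ would belong to both of $\Omega_2,\tilde\Omega_2$ or to neither, a contradiction.

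If $\|\xi\|_{L^\infty}\ge\delta$, then $\|\xi\|_{\Gamma_0}\ge c$, and both (11) and the bound for $\|W\|_S$ are immediate. Suppose that $\|\xi\|_{L^\infty}<\delta$. Take $x\in S$, choose $a$ as in the claim, and set $\ell=|\xi(a)|$. Then

$$
x=X_t(a')+sn_2(X_t(a'))\quad\text{with }a'\in\Gamma_0,\quad |s|\le\ell,\quad|X_t(a')-X_t(a)|\le2\ell .
$$

The set in (13) therefore lies in $B(a',C\ell)$. Hence $\mathcal M\xi(a')\ge c\ell\ge c|s|$, where $\mathcal M$ is the Hardy–Littlewood maximal operator on $\Gamma_0$. Set $H=\min\{\delta,\,c^{-1}(\mathcal M\xi)\circ X_t^{-1}\}$. By the maximal theorem,

$$
S\subset\{x+sn_2(x):x\in\Gamma,\ |s|\le H(x)\},\qquad\|H\|_\Gamma\le C\|\xi\|_{\Gamma_0}.
$$

Integration along normals gives $\int_S|u|\le C\int_\Gamma Hu^*$ and $\|W\|_S^2\le C\int_\Gamma(|W|^2+H^2)$. These complete (11) and (12). ∎

### 4.3. The error equation

Define the momentum error and a flux coefficient by

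$$
m=\tilde\rho\,e,\qquad \beta=\sum_i\rho_i(w-v_i)\cdot n_i\quad\text{on }\Gamma .
$$

The function $\beta$ is $C^1$ on the space-time interface, and it vanishes in Case 2.

**Lemma 4.3.** *We have $m\in H^1(0,T;H^{-1}(\Omega)^d)$. For almost every $t$ and all $\phi\in H_0^1(\Omega)^d$,*

$$
\langle m',\phi\rangle+\sum_i(2\mu_iD\bar e_i,D\phi)_{\Omega_i}-(\beta\bar e_2,\phi)_\Gamma-(P-p,\nabla\cdot\phi)=G(\phi), \tag{14}
$$

*where*

$$
|G(\phi)|\le C\big(\|e\|+r\big)\|\phi\|_1+C\int_S\big(|\phi|+|\nabla\phi|\big). \tag{15}
$$

*Proof.* Let $e_i=e|_{\tilde\Omega_i}$. It is Lipschitz on the computed space-time phase. In Case 2 this holds because $v$ is continuous across $\Gamma$, and hence Lipschitz on $\overline Q$. The Reynolds transport theorem gives

$$
\frac d{dt}(m,\phi)=\sum_i\rho_i(\partial_te_i,\phi)_{\tilde\Omega_i}+\sum_i\rho_i\big((\tilde w\cdot\tilde n_i)e_i,\phi\big)_{\tilde\Gamma}. \tag{16}
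$$

Pulling back by $\tilde X_t$ shows that $\|\phi\|_{\tilde\Gamma}\le C\|\phi\|_1$. So (16) implies the stated regularity of $m$.

Put $\dot v=\partial_tv+v\cdot\nabla v$ and $\dot V=\partial_tV+V\cdot\nabla V$, with derivatives taken phase by phase. Then

$$
\tilde\rho\,\partial_te=(\tilde\rho\dot V-\rho\dot v)+(\rho-\tilde\rho)\dot v-\tilde\rho\,v\cdot\nabla e-\tilde\rho\,e\cdot\nabla V .
$$

Insert this in (16). Express $\rho\dot v$ by (2) and $\tilde\rho\dot V$ by the definition of $R$, and integrate the stresses by parts on $\Omega_i$ and $\tilde\Omega_i$, respectively. Also integrate $v\cdot\nabla e$ by parts on $\tilde\Omega_i$, where $\nabla\cdot v=0$. We obtain (14) with $G=\sum_{k=1}^5G_k$, where

$$
\begin{aligned}
G_1&=\sum_i\rho_i\big(((\tilde w-v)\cdot\tilde n_i)e_i,\phi\big)_{\tilde\Gamma}-(\beta\bar e_2,\phi)_\Gamma,\\
G_2&=(\tilde\rho e,v\cdot\nabla\phi)-(\tilde\rho\,e\cdot\nabla V,\phi),\\
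G_3&=(R,\phi)+(R^\sigma,\phi)_{\tilde\Gamma},\\
G_4&=\big(\tilde f-f+(\rho-\tilde\rho)\dot v,\phi\big)+\sum_i2\mu_i\big[(D\bar V_i,D\phi)_{\Omega_i}-(DV_i,D\phi)_{\tilde\Omega_i}\big],\\
G_5&=(\tilde g_2,\phi)_{\tilde\Gamma}-(g_2,\phi)_\Gamma .
\end{aligned}
$$

In the $i$-th term of $G_1$, the trace of $v$ is taken from $\tilde\Omega_i$. Assumption 4.1 gives $|G_2|+|G_3|\le C(\|e\|+r)\|\phi\|_1$. The other terms depend on the interface motion.

**Case 1.** Here $G_4=G_5=0$. Since $e_1-e_2=R^v$ on $\Gamma$,

$$
|G_1|=\rho_1\big|\big(((w-v_1)\cdot n_1)R^v,\phi\big)_\Gamma\big|\le Cr\|\phi\|_1 .
$$

**Case 2.** The integrands in $G_4$ cancel outside $S$, and on $S$ they are bounded by $C(|\phi|+|\nabla\phi|)$. The same is true of

$$
G_5=\int_{\Omega_2}\nabla\cdot(\Lambda^T\phi)-\int_{\tilde\Omega_2}\nabla\cdot(\Lambda^T\phi).
$$

In $G_1$ we have $\beta=0$, and we write $\tilde w-v=(\tilde w-V_i)+e_i$. On $\tilde\Gamma$,

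$$
\tilde w-V_2=R^X\circ\tilde X_t^{-1},\qquad \tilde w-V_1=R^X\circ\tilde X_t^{-1}-R^v .
$$

As $e_i$ is bounded, these parts contribute at most $Cr\|\phi\|_1$. For the remaining part, the divergence theorem gives

$$
\int_{\tilde\Gamma}(e_i\cdot\tilde n_i)(e_i\cdot\phi)=\int_{\tilde\Omega_i}\Big(R^{div}\,e_i\cdot\phi+e_i\cdot\nabla(e_i\cdot\phi)\Big).
$$

Its modulus is at most $C(r+\|e\|)\|\phi\|_1$, because $e_i$ and $\nabla e_i$ are bounded. ∎

### 4.4. Proof of Theorem 4.1

*Step 1: The error functional.* Define the symmetric form

$$
b_t(y,\phi)=(2\mu Dy,D\phi)-(\beta y,\phi)_\Gamma+\lambda(y,\phi).
$$

By Korn's inequality and the trace bound $\|\phi\|_\Gamma^2\le C\|\phi\|\|\phi\|_1$, we can fix $\lambda\ge0$ so that $b_t(\phi,\phi)\ge c\|\phi\|_1^2$ on $Z$ for all $t$. Let $y(t)\in Z$ solve

$$
b_t(y,\phi)=(m,\phi)\qquad\forall\phi\in Z. \tag{17}
$$

Introduce the corrected marker error and the functional

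$$
\eta=\xi+y\circ X_t\ \text{ on }\Gamma_0,\qquad E=b_t(y,y)+\|\eta\|_{\Gamma_0}^2 .
$$

Our test function is the solution $z(t)\in Z$ of

$$
b_t(z,\phi)=b_t(y,\phi)+(\eta,\phi\circ X_t)_{\Gamma_0}\qquad\forall\phi\in Z. \tag{18}
$$

Coercivity and the trace theorem give

$$
\|y\|_1+\|z\|_1+\|\xi\|_{\Gamma_0}\le CE^{1/2},\qquad E(0)\le C\big(\|e(0)\|^2+\|\xi(0)\|^2_{\Gamma_0}\big)\le C\mathcal R. \tag{19}
$$

*Step 2: The derivative of $E$.* Let $A_t=\nabla X_t/\det\nabla X_t$, and let $\Pi_t\hat\phi=(A_t\hat\phi)\circ X_t^{-1}$ be the Piola transform. It is an isomorphism of $Z$, and it and its inverse are bounded uniformly in $t$. For fixed $\hat\phi\in Z$, the map $t\mapsto\Pi_t\hat\phi$ is continuous into $H_0^1$ and $C^1$ into $L^2$, with $\|\partial_t\Pi_t\hat\phi\|\le C\|\hat\phi\|_1$. Mollifying $m$ in time justifies the product rule

$$
\frac d{dt}(m,\Pi_t\hat\phi)=\langle m',\Pi_t\hat\phi\rangle+(m,\partial_t\Pi_t\hat\phi).
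$$

The function $\mu\circ X_t$ is independent of $t$. A change of variables therefore shows that $b_t(\Pi_t\cdot,\Pi_t\cdot)$ is a $C^1$ family of bounded coercive forms on $Z$. Consequently $\hat y=\Pi_t^{-1}y$ belongs to $H^1(0,T;Z)$, and $E$ is absolutely continuous.

Put $y^\bullet=\Pi_t\hat y'\in Z$. Differentiating the transformed version of (17) gives

$$
|b_t(y^\bullet,\phi)-\langle m',\phi\rangle|\le C\big(\|e\|+\|y\|_1\big)\|\phi\|_1\qquad\forall\phi\in Z .
$$

Since $y=\Pi_t\hat y$ and $y\circ X_t=A_t\hat y$, we also have

$$
\Big|\frac12\frac d{dt}b_t(y,y)-b_t(y,y^\bullet)\Big|\le C\|y\|_1^2,\qquad\|\partial_t(y\circ X_t)-y^\bullet\circ X_t\|_{\Gamma_0}\le C\|y\|_1 .
$$

By (18), $b_t(y,y^\bullet)+(\eta,y^\bullet\circ X_t)_{\Gamma_0}=b_t(y^\bullet,z)$. Combining these facts with (19), we find

$$
\tfrac12E'\le\langle m',z\rangle+(\eta,\partial_t\xi)_{\Gamma_0}+C\big(\|e\|+E^{1/2}\big)E^{1/2}. \tag{20}
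$$

*Step 3: Cancellation of the velocity trace.* Let $J_t$ be the surface Jacobian of $X_t:\Gamma_0\to\Gamma$. By (17) and (18), there is $q\in L_0^2(\Omega)$ such that $(z,q)$ solves (7) with

$$
h=m-\lambda z,\qquad\psi=\beta z+(\eta/J_t)\circ X_t^{-1}\in H^{1/2}(\Gamma)^d .
$$

By Lemma 4.1, the function $u=|z|+|\nabla z|+|q|$ satisfies

$$
\|u\|+\|u\|_{\partial\Omega}+\|u^*\|_\Gamma\le C\big(\|e\|+E^{1/2}\big). \tag{21}
$$

We have $-\nabla\cdot\tau_i=h$ in $\Omega_i$ and $\tau_1n_1+\tau_2n_2=\psi$ on $\Gamma$. Green's formula on the exact phases yields

$$
\sum_i(2\mu_iD\bar e_i,Dz)_{\Omega_i}=(m-\lambda z,\bar e)+(\beta z,\bar e_2)_\Gamma+(\eta,\bar e_2\circ X_t)_{\Gamma_0}+G_6, \tag{22}
$$

where

$$
G_6=(\tau_1n_1,\bar e_1-\bar e_2)_\Gamma+(\tau_1n_1,R^B)_{\partial\Omega}+\sum_i(q,\nabla\cdot\bar e_i)_{\Omega_i}.
$$

The function $\nabla\cdot\bar e_i$ equals $R^{div}$ outside $S$ and is bounded on $S$. Hence (11), (12), (15), (19) and (21) imply

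$$
|G_6|+|G(z)|\le C\big(r+E^{1/2}\big)\big(\|e\|+E^{1/2}\big).
$$

Take $\phi=z$ in (14), so that the pressure term vanishes. Use (22), and insert the result in (20). The two terms containing $\beta$ cancel, and we obtain

$$
\tfrac12E'+(m,\bar e)\le\lambda(z,\bar e)+(\eta,\partial_t\xi-\bar e_2\circ X_t)_{\Gamma_0}+C\big(r+E^{1/2}\big)\big(\|e\|+E^{1/2}\big). \tag{23}
$$

The trace of $\bar e_2$ now occurs only in the combination controlled by (12).

*Step 4: Velocity and interface.* By (12) and (19), the first two terms on the right of (23) are bounded by a multiple of the third. In the same way,

$$
(m,\bar e)\ge\rho_{\min}\|e\|^2-C\|e\|\big(r+E^{1/2}\big),\qquad\rho_{\min}=\min(\rho_1,\rho_2).
$$

Young's inequality gives $E'+\rho_{\min}\|e\|^2\le C(E+r^2)$. By Grönwall's inequality and (19),

$$
\sup_{0\le t\le T}\|\xi\|_{\Gamma_0}^2+\int_0^T\|e\|^2\,dt\le C\mathcal R. \tag{24}
$$

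Taking $u=1$ in (11) gives $|S|\le C\|\xi\|_{\Gamma_0}$. In Case 2 we have $d_H(\tilde\Gamma,\Gamma)\le\|\xi\|_{L^\infty}$, so the last assertion of Lemma 4.2 gives the Hausdorff estimate. In Case 1 the geometric errors are zero.

*Step 5: Pressure.* Let $\phi\in C_c^2(Q)^d$ with $\|\phi\|_{C^2}\le1$. Integration by parts gives

$$
\begin{aligned}
\sum_i(2\mu_iD\bar e_i,D\phi)_{\Omega_i}-(\beta\bar e_2,\phi)_\Gamma
={}&-(2\mu\bar e,\nabla\cdot D\phi)+\big(\bar e_1-\bar e_2,2\mu_1(D\phi)n_1\big)_\Gamma\\
&+(\bar e_2\circ X_t,\gamma)_{\Gamma_0},
\end{aligned}
$$

where $\gamma=J_t\,[2(\mu_1-\mu_2)(D\phi)n_1-\beta\phi]\circ X_t$. We have $|\gamma|+|\partial_t\gamma|\le C$, and $\gamma$ vanishes at $t=0$ and $t=T$. From (11), (12), (14) and (15),

$$
\big|(P-p,\nabla\cdot\phi)-\langle m',\phi\rangle-(\partial_t\xi,\gamma)_{\Gamma_0}\big|\le C\big(\|e\|+r+\|\xi\|_{\Gamma_0}\big).
$$

Integrate in time, and move the time derivatives onto $\phi$ and $\gamma$. Then (24) gives $\|P-p\|_*\le C\mathcal R^{1/2}$. This proves (4), and (5) follows from Assumption 4.2. ∎

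**Remark 4.1.** If $V_i(\cdot,t)$ is $K$-Lipschitz on all of $\Omega$, we may take $\bar V_i=V_i$. Then (12) and (24) give $\sum_i\|V_i-v_i\|_{Q_i}^2\le C\mathcal R$. So the estimate also holds when each network is evaluated on the exact phase, as in [21].

### 4.5. An a priori estimate

Theorem 4.1 applies to any networks, however they were trained. For approximate minimizers it gives a bound in terms of the best approximation.

**Corollary 4.1.** *Suppose that $(v_i,p_i)$ extend to functions in $C^3(\overline Q)$ and that $f_i$ is Lipschitz on $\overline Q$. Let $\mathfrak N$ be a set of network pairs that satisfy Assumption 4.1 with a common $K$, with exact tracking in Case 2. If a member of $\mathfrak N$ satisfies Assumption 4.2 and $\mathcal F\le\inf_{\mathfrak N}\mathcal F+\varepsilon_{opt}$, then*

$$
\mathrm{Err}^2\le C\Big(\inf_{\mathfrak N}\sum_i\|(V_i,P_i)-(v_i,p_i)\|_{C^2(\overline Q)}^2+\varepsilon_{opt}+\sum_jC^j_{quad}M_j^{-\alpha_j}\Big).
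$$

*Here $C$ also depends on $c_0$, the weights, and the additional norms just assumed finite.*

*Proof.* Take any member of $\mathfrak N$, and let $\varepsilon$ be its $C^2$ distance from the extended solution. By (5), it suffices to show that its residuals are pointwise at most $C\varepsilon$. In Case 1 this follows by subtracting (2) from their definitions.

In Case 2, the maps $\tilde X_t$ and $X_t$ follow the flows of $V_2$ and $v_2$ on $\Gamma_0$. Grönwall's inequality for these flows and their tangential derivatives gives $\|\tilde X_t-X_t\|_{C^1(\Gamma_0)}\le C\varepsilon$. Hence $|\tilde n_i\circ\tilde X_t-n_i\circ X_t|\le C\varepsilon$. Comparing the values at $\tilde X_t(a)$ and $X_t(a)$ bounds $R^v$ and $R^\sigma$.

By the segment property in the proof of Lemma 4.2, each point of $\tilde\Omega_i$ lies within $C\varepsilon$ of $\Omega_i$. The interior residuals of the extended exact solution are Lipschitz and vanish on $\Omega_i$. This bounds $R$ and $R^{div}$. The boundary and initial residuals are bounded directly. ∎

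## 5. Examples

All three examples have zero data, so that $v=0$, $p=0$ and $w=0$. The approximations are smooth functions. Tanh networks are dense in $C^2(\overline Q)$ [18], and the losses and errors below depend continuously on the approximations in that norm. The conclusions therefore hold for networks too.

### 5.1. Example 1: The exponent of the loss

Let $\nu$ be a unit vector. Let $\theta(t)$ be smooth, with $\theta(0)=0$, $|\theta|\le1$ and small $L^1$ norm. Set

$$
V_i=\rho_i^{-1}\theta(t)\,\nu,\qquad P_i=-\theta'(t)\,\nu\cdot x .
$$

In Case 2, exact tracking gives $\tilde X_t(a)=a+\rho_2^{-1}\nu\int_0^t\theta$. Assumption 4.1 holds with a fixed $K$. Only $R^B$ and $R^v$ can be nonzero, and $\mathcal R=c\|\theta\|_{L^2(0,T)}^2$.

For $\theta=\varepsilon t$, the velocity and pressure errors are comparable to $\mathcal R^{1/2}$. In Case 2, so are the marker error and $|S(T)|$. Thus the exponent in $\mathrm{Err}^2\le C\mathcal R$ is optimal for each component separately.

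For $\theta=\varepsilon\sin(t/\varepsilon)$, the loss tends to zero, while the pressure error in $L^2(0,T;L^2(\Omega)/\mathbb R)$ does not. For a bump $\theta$ of height one and width $\varepsilon$, the same happens to the velocity error in $L^\infty(0,T;L^2(\Omega))$. Neither of these stronger norms can be used under Assumption 4.1 alone.

### 5.2. Example 2: The Hausdorff exponent

In Case 2 take $V_i=0$ and $P_i=0$. Fix $a_0\in\Gamma_0$ and $\chi\in C_c^\infty(\mathbb R^d)$ with $\chi(0)>0$ and $T\|\nabla\chi\|_{L^\infty}\le1/2$. For small $\ell$ put

$$
\tilde X_t(a)=a+t\ell\,\chi\big((a-a_0)/\ell\big)\,n_2(a_0).
$$

Assumption 4.1 holds with $K=2$. The only residual is $R^X$, and $\mathcal R\le C\ell^{d+1}$. On the other hand, $d_H(\tilde\Gamma(T),\Gamma(T))\ge T\chi(0)\ell$. So the exponent $1/(d+1)$ in (4) is optimal when inexact tracking is allowed.

### 5.3. Example 3: The role of the Lipschitz bound

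Consider Case 2 with $\rho_i=\mu_i=1$ and exact tracking. For $\varphi\in C_c^\infty(Q)$ put

$$
V_1=V_2=\nabla\varphi,\qquad P_1=P_2=2\Delta\varphi-\partial_t\varphi-\tfrac12|\nabla\varphi|^2 .
$$

All residuals except the divergence vanish, so $\mathcal R=\|\Delta\varphi\|_Q^2$. Let $0<\varepsilon<\ell$ be small. Choose $N$ points $a_k\in\Gamma_0$ at mutual distance at least $4\ell$, with $N$ comparable to $\ell^{1-d}$. We first gather the markers near these points and then translate the clusters.

On $[0,T/2]$, let $\kappa(t)$ decrease smoothly from $\ell$ to $\varepsilon^2$, with $|\kappa'|\le C\ell$ and $\kappa'=0$ near the endpoints. Take $\varphi_1\in C_c^\infty(B(0,2))$ equal to $|x|^2/2$ on $B(0,1)$, and set

$$
\varphi=\kappa\kappa'\sum_k\varphi_1\big((x-a_k)/\kappa\big).
$$

On $B(a_k,\kappa)$ we have $V=(\kappa'/\kappa)(x-a_k)$, so the flow maps $B(a_k,\ell)$ onto $B(a_k,\varepsilon^2)$. Moreover, $|V|\le C\ell$ and $\|\Delta\varphi\|^2\le CN\kappa'^2\kappa^{d-2}\le C\ell$.

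On $[T/2,T]$, let $\theta(t)$ increase smoothly from $0$ to $\delta$, with $\theta'=0$ near the endpoints. Let $\chi$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. With a unit vector $\nu$, set

$$
\varphi=\theta'\sum_k\varphi_\varepsilon(x-a_k-\theta\nu),\qquad\varphi_\varepsilon(x)=(\nu\cdot x)\,\chi\Big(\frac{\log|x|}{\log\varepsilon}\Big).
$$

The flow translates each ball $B(a_k,\varepsilon^2)$ by $\delta\nu$, and $|V|\le C$. The function $\Delta\varphi_\varepsilon$ is supported in $\varepsilon^2\le|x|\le\varepsilon$, where its modulus is at most $C/(|x|\,|\log\varepsilon|)$. Hence $\|\Delta\varphi\|^2\le CN/|\log\varepsilon|$.

Choose $\varepsilon$ so small that $N/|\log\varepsilon|\le\ell$. Then $\mathcal R\le C\ell$, while a set of markers of measure at least $c$ is displaced by $\delta\nu+O(\ell)$. As $\ell\to0$, the velocities stay bounded and the loss tends to zero, but $\|\tilde X_T-X_T\|_{\Gamma_0}\ge c$. Theorem 4.1 therefore fails in Case 2 if Assumption 4.1 is replaced by a bound on $|V|$.

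## 6. Conclusion

For two-phase flow with a smooth immersed interface, the usual mean-square PINNs loss controls the squared error linearly, provided the network velocities obey a Lipschitz bound. This holds for prescribed and solution-driven motion, for all positive densities and viscosities, and on any time interval on which the regular solution exists. The estimate covers the velocity, the pressure in a weak norm, the interface markers and the misclassified volume, and its exponent is optimal for each. Interfaces that meet the wall and models with surface tension are not treated. The theorem also makes no claim that a particular optimizer reaches a small loss.

## References

[1] R. Bi, W. Deng, Y. Zhu, Extended interface physics-informed neural networks method for moving interface problems, arXiv:2508.01463.

[2] A. Bonito, R. DeVore, G. Petrova, J. W. Siegel, Convergence and error control of consistent PINNs for elliptic PDEs, arXiv:2406.09217.

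[3] R. R. Coifman, A. McIntosh, Y. Meyer, L'intégrale de Cauchy définit un opérateur borné sur $L^2$ pour les courbes lipschitziennes, Ann. of Math. 116 (1982), 361–387.

[4] R. Danchin, P. B. Mucha, Incompressible flows with piecewise constant density, Arch. Ration. Mech. Anal. 207 (2013), 991–1023.

[5] M. Dauge, Stationary Stokes and Navier–Stokes systems on two- or three-dimensional domains with corners. Part I, SIAM J. Math. Anal. 20 (1989), 74–97.

[6] T. De Ryck, A. D. Jagtap, S. Mishra, Error estimates for physics-informed neural networks approximating the Navier–Stokes equations, IMA J. Numer. Anal. 44 (2024), 83–119.

[7] J. Fischer, S. Hensel, Weak–strong uniqueness for the Navier–Stokes equation for two fluids with surface tension, Arch. Ration. Mech. Anal. 236 (2020), 967–1087.

[8] F. Gancedo, E. García-Juárez, Global regularity of 2D Navier–Stokes free boundary with small viscosity contrast, arXiv:2109.08764.

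[9] P. G. Geredeli, M. M. Rahman, D. Verma, Error estimates in physics-informed neural networks to heat-wave fluid-structure interactive system, arXiv:2610.03575.

[10] J. G. Heywood, R. Rannacher, Finite element approximation of the nonstationary Navier–Stokes problem. I, SIAM J. Numer. Anal. 19 (1982), 275–311.

[11] A. Inoue, M. Wakimoto, On existence of solutions of the Navier–Stokes equation in a time dependent domain, J. Fac. Sci. Univ. Tokyo Sect. IA Math. 24 (1977), 303–319.

[12] R. B. Kellogg, J. E. Osborn, A regularity result for the Stokes problem in a convex polygon, J. Funct. Anal. 21 (1976), 397–431.

[13] Y. Liang, P. Sun, C. Wang, Y. Chen, J. Han, Optimal convergence analysis of arbitrary Lagrangian-Eulerian finite element methods for two-phase Stokes flow problems with moving interface, arXiv:2609.32066.

[14] D. Liu, X. Li, R. Yang, Error analysis of Tr-PINNs algorithm for 2D incompressible Navier–Stokes equations with non-homogeneous boundary conditions, arXiv:2606.06268.

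[15] S. Mishra, R. Molinaro, Estimates on the generalization error of physics-informed neural networks for approximating PDEs, IMA J. Numer. Anal. 43 (2023), 1–43.

[16] M. Mitrea, M. Wright, Boundary value problems for the Stokes system in arbitrary Lipschitz domains, Astérisque 344 (2012).

[17] J. Müller, M. Zeinhofer, Notes on exact boundary values in residual minimisation, arXiv:2105.02550.

[18] A. Pinkus, Approximation theory of the MLP model in neural networks, Acta Numer. 8 (1999), 143–195.

[19] Y. Shibata, S. Shimizu, On a resolvent estimate of the interface problem for the Stokes system in a bounded domain, J. Differential Equations 191 (2003), 408–444.

[20] M. Zeinhofer, R. Masri, K.-A. Mardal, A unified framework for the error analysis of physics-informed neural networks, arXiv:2311.00529.

[21] Q. Zhai, P. Sun, X. Xie, X. Zhu, C.-S. Zhang, Physics-informed neural networks for solving two-phase flow problems with moving interfaces, arXiv:2604.00948.

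[22] X. Zhu, X. Hu, P. Sun, A deep neural network/meshfree method for solving dynamic two-phase interface problems, arXiv:2207.10725.
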